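# THE FRACTION OF EASY BACKSHIFTS IN THE RECURSIVE METHOD FOR RANDOM ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thompson's recursive method solves a maximizing assignment problem one row at a time. A step is an easy backshift when the new row takes an unassigned column which is a leaf of the basis tree. In his experiments the fraction of such steps fell as the range of the data widened, but levelled off near 43 percent. We show that for independent uniform entries the fraction tends in probability to

$$1-\int_0^1 e^{-\mathrm{Li}_2(t)}\,dt\doteq 0.426,$$

where $\mathrm{Li}_2$ is the dilogarithm.

We also find the best and worst cases among independent, identically distributed entries having a density and a log-concave distribution function. The fraction lies asymptotically between two explicit constants, about 0.368 and 0.426, and both are attained. Normal and exponential entries give $\pi^2/6-5/4\doteq0.395$, which is the least possible value when the density itself is log-concave.

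Key Words: Recursive algorithm, Random assignment problems, Basis trees, Log-concave distributions, Dilogarithm.

## 1. Introduction

The recursive method of Thompson [12] treats an $n\times n$ assignment problem as an auction to which the sellers (rows) come one by one. After each arrival it restores an optimal assignment, an optimal dual solution and a basis tree. Usually some earlier sales or prices must be revised. In an *easy backshift* none are, and one pass through the new row finishes the step. Thompson found these steps surprisingly common. On his random problems their share dropped from over 90 percent to the low 40's as ties became rare, and then stopped dropping. It seems not to have been asked what this limiting share is, or how much it owes to his choice of uniformly distributed data.

In this paper both questions are answered for independent bids having a common density and a log-concave distribution function. This class contains all log-concave densities and all decreasing densities. For uniform bids the limiting share is 42.6 percent, and no distribution in the class does better. None does worse than 36.8 percent, a value reached by extremely heavy tails. Between these lies the value 39.5 percent for normal and exponential bids, which separates increasing from decreasing hazard rates. The exact statements are Theorems 3 and 4. Along the way it is shown that, for every bid density, the share of steps which change no earlier sale tends to $\pi^2/6-1$.

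Most earlier work on random assignment problems concerns the optimal value or the optimal assignment; see Aldous [1] and Wästlund [13]. For exponential costs, Nair, Prabhakar and Sharma [8] found the joint law of the losses caused by deleting a column, which are Thompson's column duals. The basis tree has recently been studied by Caracciolo, Sicuro and Sportiello [3]. Its law for uniform or exponential costs was derived by Mordant [7] and D'Ambrosio [4], and their change of variables is used in Lemma 5 below. Lemma 4 is a tool for which no novelty is claimed. Related random polytopes were studied by Dempster [5], Xu [14] proved the corresponding identity for expected optimal values, and the counting in our proof is the degree vector bijection of Postnikov [10] and Loho and Smith [6]. Lemma 6 uses the leave-one-out argument familiar from the cavity method. The new results are the count of unassigned leaves of the basis tree and the sharp bounds on it over a whole class of distributions. They are obtained without solving a limiting equation, and the bounds do not require a limit to exist.

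## 2. Notation and Preliminary Results

Let $c_{ij}$ be the bid of buyer $j$ for the good of seller $i$, where $1\le i,j\le n$. The bids are independent, with density $f$ and distribution function $F$. Problem $P_k$ is to assign sellers $1,\dots,k$ to distinct buyers so as to maximize the sum of the accepted bids. For $0\le k\le n-1$ we put

$$m=n-k,\qquad t=k/n .$$

Given an assignment $i\mapsto s(i)$, the buyers in its image $A$ are *winners* and the other $m$ buyers are *free*. Prices $u_i$ and surpluses $v_j$ *support* $s$ if

$$c_{ij}\le u_i+v_j \ \text{ for all } i\le k \text{ and all } j,\ \text{ with equality for } j=s(i), \tag{1}$$

$$v_j\ge 0 \ \text{ for all } j,\ \text{ with equality for free } j. \tag{2}$$

By linear programming duality a supported assignment is optimal.

**Definition.** A *basis* of $P_k$ consists of an assignment $s$, supporting prices and surpluses, and a *father* $p(i)\ne s(i)$ for each seller. Equality must hold in (1) for $j=p(i)$, and the arcs $s(i)\to p(i)$ must form a forest on the buyers whose roots are the free buyers. Seller $i$ belongs to the tree containing $s(i)$.

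The recursive method constructs a basis of each $P_k$ [12, Theorems 1 and 2]. Our forest is Thompson's tree with the dummy seller and dummy buyer removed. When bids are positive, the dummy buyer is nobody's father before the last step. Adding a constant to all bids changes no forest, so we allow negative bids as well.

With probability one the bids are linearly independent over the rationals, and we assume this from now on.

**Lemma 1.** *The basis of $P_k$ is unique, and equality holds in (1) only for $j=s(i)$ and $j=p(i)$. If $(u^*,v^*)$ also supports $s$, then $v^*\le v$.*

*Proof.* Distinct assignments have distinct values, so $s$ is unique. For any supporting pair,

$$v^*_{s(i)}-v^*_{p(i)}\le c_{i,s(i)}-c_{i,p(i)}=v_{s(i)}-v_{p(i)}. \tag{3}$$

Summing along the path from $j$ to its root gives $v_j^*\le v_j$. Hence any two bases have the same $v$, and so the same $u$. Each $u_i$ and $v_j$ is an integer combination of the bids in the cells $(h,s(h))$ and $(h,p(h))$, $h\le k$. Thus no other cell gives equality in (1), and $p$ is determined. ∎

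*Step* $k+1$ is the passage from $P_k$ to $P_{k+1}$. Let $\ell$ and $\ell'$ be the buyers with the highest and second highest *reduced bids* $c_{k+1,j}-v_j$. Let $\tau$ be the tree containing $\ell$, and $|\tau|$ its number of buyers. The *backshift* assigns seller $k+1$ to $\ell$ and reassigns each seller on the path from $\ell$ to the root of $\tau$ to his father.

**Definition.** The step is *direct* if $\ell$ is free, so that no earlier sale changes. It is *easy* if $\ell$ is free and is the father of no seller, that is, if $|\tau|=1$. The number of easy steps is $N_n$.

The condition $|\tau|=1$ is the one under which the easy backshift operation of [12, Section 3] applies.

**Lemma 2.** *Let $k\le n-2$. In step $k+1$:*

*(a) the root of $\tau$ is the only buyer who ceases to be free, and no surplus decreases;*

*(b) buyers outside $\tau$ keep their surpluses, and sellers outside $\tau$ keep their fathers;*

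*(c) if $\ell'\notin\tau$, then $\ell'$ becomes the father of seller $k+1$.*

*Proof.* The old prices and surpluses, with $u_{k+1}=c_{k+1,\ell}-v_\ell$, support the assignment made by the backshift. It is therefore optimal, and Lemma 1 gives $v'\ge v$ for the new surpluses $v'$. Outside $\tau$ the assignment is unchanged, so summing (3) with $v^*=v'$ gives $v'_j\le v_j$ there. Sellers outside $\tau$ thus keep both of their equality cells. Finally, the father of seller $k+1$ maximizes $c_{k+1,j}-v'_j$ over $j\ne\ell$. This buyer is $\ell'$ if $v'_{\ell'}=v_{\ell'}$. ∎

From Section 5 on we assume that

$$\ln F \text{ is concave on the set where } F>0. \tag{LC}$$

On this set put $\Lambda=-\ln F$ and $r=f/F=-\Lambda'$. Then (LC) says that $r$ is nonincreasing, and we take it to be right continuous. All integrals in $u$ are restricted to this set. A decreasing density satisfies (LC) because $F$ is then concave. A log-concave density satisfies (LC) and also has a nondecreasing hazard rate $f/(1-F)$; see [2].

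The answers involve $\mathrm{Li}_2(z)=-\int_0^1\ln(1-zg)\,dg/g$ and the functions

$$\varphi(t)=-\frac{(1-t)\ln(1-t)}{t},$$

$$\Gamma_1(t)=\mathrm{Li}_2(t),\qquad \Gamma_2(t)=-\ln(1-t),\qquad \Gamma_3(t)=-\mathrm{Li}_2\Big(\frac{-t}{1-t}\Big).$$

We define

$$\alpha_i=\int_0^1\varphi(t)\,e^{-\Gamma_i(t)}\,dt,\qquad i=1,2,3. \tag{4}$$

Integration by parts for $\alpha_1$, expansion of $1/t$ in powers of $1-t$ for $\alpha_2$, and numerical quadrature give

$$\alpha_1=1-\int_0^1e^{-\mathrm{Li}_2(t)}dt\doteq0.426,\qquad \alpha_2=\frac{\pi^2}{6}-\frac54\doteq0.395,\qquad \alpha_3\doteq0.368 .$$

For asymptotic statements we fix an arbitrary $\varepsilon\in(0,1/2)$ and let $n\to\infty$ with $\varepsilon\le t\le1-\varepsilon$. We write $X\lesssim Y$ if the positive part of $X-Y$ tends to zero in probability, uniformly in such $k$. We write $X\approx Y$ if this holds in both directions. Constants in $O(\cdot)$ depend only on $\varepsilon$. In Sections 4 to 6 all estimates are also uniform in $F$.

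## 3. Outline of the Analysis

Condition on the first $k$ rows, and let $w_j$ be the probability that $\ell=j$. All free buyers have the same $w_j$, which we call $w_0$. Let $Y$ be the number of free buyers who are nobody's father. The conditional probability that step $k+1$ is easy is then

$$q_k=w_0Y, \tag{5}$$

and the conditional probability that it is direct is $mw_0$.

Section 4 finds the law of $w$, which does not depend on $F$. Section 5 expresses $Y$ through the chance that a free buyer is the *second* highest bidder. Section 6 bounds that chance using only the law of $w$ and (LC), and Section 7 shows that the bounds are attained. The following lemma converts these estimates for single steps into estimates for the whole run.

**Lemma 3.** *Let $\psi:(0,1)\to[0,1]$ be continuous, and suppose that $q_k\lesssim\psi(t)$ for every $\varepsilon$. Then for each $\eta>0$,*

$$\Pr\Big(N_n/n>\int_0^1\psi(t)\,dt+\eta\Big)\to0 .$$

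*The corresponding statements hold for lower bounds and for direct steps.*

*Proof.* The difference $N_n-\sum_kq_k$ is a sum of $n$ martingale differences bounded by 1, so its variance is at most $n$. The steps with $t$ outside $[\varepsilon,1-\varepsilon]$ number at most $2\varepsilon n+2$. For the others, $(q_k-\psi(t))^+$ is bounded and so tends to zero in mean, uniformly in $k$. Sum over $k$, use Markov's inequality, and let $\varepsilon\to0$. The other statements are proved in the same way. ∎

## 4. The Highest Bidder

In this section $f$ is any density.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean 1. Let $\theta$ be the $(k+1)$st smallest, and put $S=\sum_j\min(\xi_j,\theta)$. Then $(w_1,\dots,w_n)$ has the law of $(\min(\xi_j,\theta)/S)_{j\le n}$, with $w_0$ corresponding to $\theta/S$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$ fix a set $A$ of $k$ buyers, and merge the others into one buyer $*$ who bids $\max_{j\notin A}c_{ij}$. Draw $M+k$ independent rows of this problem with $k+1$ buyers.

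Each set $R$ of $k$ rows has a basis, with surpluses $v^R$. At these surpluses each row of $R$ has exactly two highest reduced bidders, and these pairs form a spanning tree on the $k+1$ buyers. Almost surely every other row has just one. For a set $J$ of buyers, let $d^R(J)$ count the rows outside $R$ whose highest bidder is in $J$.

We claim that $R\ne R'$ implies $d^R\ne d^{R'}$. The vector $v^{R'}-v^R$ is not constant, because the tied rows differ. Let $J$ be the nonempty proper set of buyers on which it is largest. A row having some highest bidder in $J$ at $v^{R'}$ has all its highest bidders in $J$ at $v^R$. A spanning tree has at least $|J|$ edges meeting $J$, and at most $|J|-1$ edges inside $J$. Therefore

$$d^{R'}(J)+|J|\le d^R(J)+|J|-1,$$

which proves the claim.

There are $\binom{M+k}{k}$ sets $R$, and equally many ways to write $M$ as an ordered sum of $k+1$ nonnegative integers. So each such sum occurs exactly once. By symmetry among the rows, $d^{\{1,\dots,k\}}$ is uniformly distributed over them. Let $M\to\infty$. The law of large numbers shows that, for the merged problem on rows $1,\dots,k$, the vector $\tilde w$ of probabilities of being the next highest bidder is uniform on the simplex.

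By Lemma 1, $A$ is the set of winners of $P_k$ exactly when $*$ is free in the merged problem. In that case $w_j=\tilde w_j$ for $j\in A$, and $w_0=\tilde w_*/m$.

Among the original buyers, one with a smaller or equal surplus is at least as likely to be highest bidder, as is seen by exchanging the two bids. Thus if $*$ is free, then $\tilde w_j\le\tilde w_*/m$ for all $j\in A$. If instead some $j\in A$ is free, then $\tilde w_j\ge\tilde w_*/m$. Equality has probability zero. It follows that, given the winners $A$, the vector $\tilde w$ is uniform on the part of the simplex where $\tilde w_j<\tilde w_*/m$ for all $j\in A$.

A uniform point of the simplex is obtained by normalizing the $k+1$ independent exponential variables $\xi_j$ $(j\in A)$ and $m\min_{j\notin A}\xi_j$. The restriction just found says that $A$ indexes the $k$ smallest $\xi_j$. Since all sets $A$ are equally likely, the lemma follows. ∎

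By the lack of memory of the exponential law, there are independent exponential variables $e_0,\dots,e_k$ of mean 1 with

$$\theta=\sum_{i=0}^k\frac{e_i}{n-i},\qquad S=\sum_{i=0}^ke_i. \tag{6}$$

Hence $S/k\approx1$ and $\theta\approx-\ln(1-t)$. For $0\le z\le w_0$, in the representation of Lemma 4,

$$\sum_j\min(w_j,z)=S^{-1}\sum_j\min(\xi_j,zS).$$

Also $n^{-1}\sum_j\min(\xi_j,x)\to1-e^{-x}$ uniformly in $x\ge0$, by the law of large numbers and monotonicity. So there is a random $\delta\approx0$, whose law does not depend on $F$, such that

$$|kw_0+\ln(1-t)|\le\delta, \tag{7}$$

$$\Big|\,t\sum_j\min(w_j,z)-(1-e^{-kz})\Big|\le\delta\qquad\text{for } 0\le z\le w_0. \tag{8}$$

**Theorem 1.** *For independent bids with any common density, step $k+1$ is direct with probability*

$$\frac{m}{k+1}\Big(\frac1m+\frac1{m+1}+\dots+\frac1n\Big).$$

*The fraction of direct steps tends in probability to $\pi^2/6-1$.*

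*Proof.* In (6) each $e_i/S$ has mean $1/(k+1)$, which gives the stated value of $E[mw_0]$. By (7), $mw_0\approx\varphi(t)$. Now apply Lemma 3 and $\int_0^1\varphi=\sum_{j\ge2}j^{-2}$. ∎

For the last step the probability is $(1+\frac12+\dots+\frac1n)/n$. The same number is the expected fraction of unenvied students under deferred acceptance, found by Ortega, Ziegler, Arribillaga and Zhao [9].

## 5. The Second Highest Bidder

Assume (LC). Given the first $k$ rows, the highest reduced bid $U$ of the next row has distribution function

$$G(u)=\prod_jF(u+v_j)\le F(u)^m. \tag{9}$$

We first show that a step disturbs only a small part of the forest.

**Lemma 5.** *Under (LC), for $n\ge2$ and $0\le k\le n-1$,*

$$\Pr(\ell'\in\tau)\le 3n/m^2,\qquad E|\tau|\le4n^2/m^2 .$$

*Proof.* Fix maps $s$ and $p$ which form a forest, and substitute

$$c_{i,p(i)}=u_i+v_{p(i)},\qquad c_{i,s(i)}=u_i+v_{s(i)}.$$

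If sellers are listed from the roots downward, this change of variables is triangular with unit diagonal. By Lemma 1, the basis has these maps exactly when $v\ge0$ and the remaining bids satisfy (1). Integrate out those bids and the prices. The joint law of $(s,p,v)$ then has density $\prod_iK(s(i),p(i))$ with respect to the surpluses of the winners, where

$$K(j,h)=\int r(u+v_j)\,r(u+v_h)\,G(u)\,du .$$

Since $r$ is nonincreasing, $K(j,h)$ is largest when $h$ is free.

Condition on $s$, $v$ and all fathers except $p(i)$. Then $p(i)$ is distributed in proportion to $K(s(i),\cdot)$ over the buyers which create no cycle, and these include all free buyers. Hence:

(∗) All free buyers have the same conditional probability of being $p(i)$, and no other buyer has a greater one.

By averaging, (∗) remains true when we condition on $s$, $v$ and only some of the other fathers.

Now take distinct buyers $j,j'$, and reveal the path from $j$ to its root one arc at a time. By (∗) each arc ends at a free buyer with conditional probability at least $m/n$. The expected number of buyers on the path is therefore at most $1+n/m$.

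Also by (∗), the chance that the next arc of such a path enters a given set $Q$ is at most $|Q|/m$ times the chance that it ends at a free buyer. Stop the path when it reaches $Q$ or a free buyer, and sum over its arcs. This shows that a path starting outside $Q$ enters $Q$ with probability at most $|Q|/m$.

Apply this first to the path from $j$, with $Q=\{j'\}$. If that path misses $j'$, apply it to the path from $j'$, with $Q$ the first path. Given $s$ and $v$, the probability that $j$ and $j'$ share a tree is at most

$$\frac1m+\frac{1+n/m}{m}\le\frac{3n}{m^2}.$$

Given $s$ and $v$, the pair $(\ell,\ell')$ is independent of the fathers. Both bounds follow. ∎

**Corollary 1.** *Under (LC) the expected total number of zero shifts made by the recursive method is at most $4n^{3/2}$.*

*Proof.* The tree detached by the backshift contains $|\tau|$ sellers, counting the new one. Each zero shift removes at least one of them [12, Section 5]. Finally, $\sum_{m\ge1}\min(n,4n^2/m^2)\le4n^{3/2}$. ∎

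Let $D_k$ be the number of sellers whose father in $P_k$ is free. Let $\rho_k$ be the probability, given the first $k$ rows, that $\ell'$ is free. The basis does not depend on the order in which the sellers arrived, so old sellers should resemble the new one. The next lemma makes this precise.

**Lemma 6.** *Under (LC), $D_k/k\approx\rho_k$.*

*Proof.* Put $X_k=D_k/k-\rho_k$, so that $|X_k|\le1$. Let $I$ indicate that the father of seller $k+1$ is free in $P_{k+1}$. Let $I'$ indicate that $\ell'$ is free in $P_k$.

Since $X_{k+1}$ is a symmetric function of the first $k+1$ rows, $E[X_{k+1}D_{k+1}]=(k+1)E[X_{k+1}I]$. Thus

$$E X_{k+1}^2=E[X_{k+1}(I-\rho_{k+1})].$$

On the other hand $E[X_k(I'-\rho_k)]=0$. Subtraction gives

$$EX_{k+1}^2\le E|X_{k+1}-X_k|+E|I-I'|+E|\rho_{k+1}-\rho_k|. \tag{10}$$

By Lemma 2, $I=I'$ unless $\ell'\in\tau$, and $|D_{k+1}-D_k|\le|\tau|$.

To compare $\rho_k$ and $\rho_{k+1}$, apply the old and the new surpluses to one further independent row. Suppose its two highest bidders at the old surpluses are outside $\tau$. By Lemma 2 they are still first and second at the new surpluses, and neither changes from free to winner. A given buyer is among the two highest with probability at most $2/m$, since his bid can then be exceeded by at most one free buyer's bid. Hence

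$$|\rho_{k+1}-\rho_k|\le2|\tau|/m .$$

By Lemma 5 every term on the right of (10) is $O(1/n)$. ∎

Define

$$\sigma=\int r(u)\,G(u)\,\ln\frac1{G(u)}\,du=\sum_j\int r(u)\,\Lambda(u+v_j)\,G(u)\,du. \tag{11}$$

**Theorem 2.** *Under (LC), $Y/m\approx e^{-k\sigma}$ and $q_k\approx\varphi(t)e^{-k\sigma}$.*

*Proof.* A given free buyer $h$ is second highest when exactly one reduced bid exceeds his bid. Therefore

$$\frac{\rho_k}{m}=\int r(u)\,G(u)\sum_{j\ne h}\big(e^{\Lambda(u+v_j)}-1\big)\,du .$$

Use (9) and $\Lambda(u+v_j)\le\Lambda(u)$, and substitute $\lambda=\Lambda(u)$. This gives

$$\Big|\frac{\rho_k}{m}-\sigma\Big|\le\int_0^\infty e^{-m\lambda}\big[\lambda+n(e^\lambda-1-\lambda)\big]d\lambda=\frac1{m^2}+\frac{n}{m^2(m-1)} .$$

With Lemma 6 we obtain $D_k/m\approx k\sigma$.

Now condition on the winners and on the set of sellers having free fathers. Permuting the bids of the free buyers within any one row preserves both probability and this conditioning. Its only effect on the basis is to relabel that row's father, if he is free. So the $D_k$ free fathers are independent and uniform over the $m$ free buyers.

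Thus $Y$ is the number of empty boxes when $D_k$ balls are thrown into $m$ boxes. Its conditional mean is $m(1-1/m)^{D_k}$. Its conditional variance is at most $m$, because the events that two boxes are empty are negatively correlated. Hence $Y/m\approx e^{-D_k/m}\approx e^{-k\sigma}$. The second assertion follows from (5) and (7). ∎

## 6. Best Case and Worst Case Analysis

It remains to estimate $\sigma$. For a Borel set $B$ and $x\ge0$ put

$$w(B,x)=\int_Br(u+x)\,G(u)\,du .$$

Then $w(B,v_j)$ is the conditional probability that $\ell=j$ and $U\in B$. It is at most $w_j$, and by (LC) it is also at most $w(B,0)$. Summing over the buyers gives

$$\int_BdG=\sum_jw(B,v_j)\le\sum_j\min\big(w_j,\,w(B,0)\big). \tag{12}$$

The right side is known from (8), whatever $F$ may be. The best and worst cases come from taking $B$ to be a left and a right half line.

**Lemma 7.** *Under (LC), $\Gamma_1(t)\lesssim k\sigma\lesssim\Gamma_3(t)$.*

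*Proof.* Write $W(y)=w((-\infty,y],0)$ and $g=G(y)$. Apply (12) and (8) to $B=(-\infty,y]$ and to $B=(y,\infty)$. We get

$$tg\le1-e^{-kW(y)}+\delta,\qquad t(1-g)\le1-e^{-k(w_0-W(y))}+\delta. \tag{13}$$

Since $1-t\ge\varepsilon$, these inequalities and (7) imply

$$-\ln(1-tg)-\frac{2\delta}{\varepsilon}\ \le\ kW(y)\ \le\ \ln\Big(1+\frac{tg}{1-t}\Big)+\frac{2\delta}{\varepsilon}. \tag{14}$$

In (11) write $\ln(1/G(u))=\int_u^\infty dG(y)/G(y)$ and change the order of integration. The result is

$$k\sigma=\int kW(y)\,\frac{dG(y)}{G(y)}. \tag{15}$$

The integrals over $(0,1)$ of the two logarithmic terms in (14), with respect to $dg/g$, are $\Gamma_1(t)$ and $\Gamma_3(t)$.

To bound the error, suppose $\delta<1$. Since $mW(y)\le G(y)$, the quantity $kW(y)$ lies between $0$ and $g/\varepsilon$, and so do both logarithmic terms. Use this for $g\le\delta$, and use (14) for $g>\delta$. The total error is at most $(2\delta/\varepsilon)(1+\ln(1/\delta))\approx0$. ∎

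The middle constant comes from comparing $\sigma$ with $w_0$. By Fubini's theorem, $w_0=\int rG\,du=\int\Lambda\,dG$. Since $dG=G\sum_jr(u+v_j)\,du$, subtracting (11) gives

$$w_0-\sigma=\sum_j\int_{0<F<1}\Delta(u,v_j)\,\Lambda(u)\,r(u)\,G(u)\,du, \tag{16}$$

where

$$\Delta(u,x)=\frac{r(u+x)}{r(u)}-\frac{\Lambda(u+x)}{\Lambda(u)}\in[-1,1].$$

**Lemma 8.** *Assume (LC). If the hazard rate is nondecreasing where $0<F<1$, then $k\sigma\lesssim\Gamma_2(t)$. If it is nonincreasing there, then $\Gamma_2(t)\lesssim k\sigma$.*

*Proof.* If $F(u+x)=1$, then $\Delta(u,x)=0$. Where $0<F<1$ we have

$$\frac r\Lambda=\frac{f}{1-F}\cdot\frac{e^\Lambda-1}{\Lambda}.$$

The last factor is nonincreasing in $u$ and lies between $1$ and $1/F(u)$.

If the hazard rate is nonincreasing, so is $r/\Lambda$. Then $\Delta\le0$, and (16) gives $\sigma\ge w_0$.

If the hazard rate is nondecreasing, the value of $r/\Lambda$ at $u+x$ is at least $F(u)$ times its value at $u$. Then $\Delta(u,x)\ge F(u)-1\ge-\Lambda(u)$. By (16) and (9),

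$$\sigma-w_0\le n\int_0^\infty\lambda^2e^{-m\lambda}\,d\lambda=2n/m^3 .$$

In both cases (7) completes the proof. ∎

Theorem 2 and Lemmas 3, 7 and 8 together give the following result.

**Theorem 3.** *Let the bids be independent, with a common density and a distribution function $F$ satisfying (LC). The function $F$ may vary with $n$. For every $\eta>0$, each of the following holds with probability tending to one:*

*(a) $\alpha_3-\eta\le N_n/n\le\alpha_1+\eta$;*

*(b) $N_n/n\ge\alpha_2-\eta$, if the hazard rate is nondecreasing, and in particular if the density is log-concave;*

*(c) $N_n/n\le\alpha_2+\eta$, if the hazard rate is nonincreasing.*

## 7. Distributions Which Attain the Bounds

In this section $F$ is fixed, and $b\le\infty$ is the right endpoint of its support. Error terms may now depend on $F$.

**Theorem 4.** *Let the bids be independent, with a fixed common density and a distribution function satisfying (LC). The following limits hold in probability.*

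*(a) If $b<\infty$ and $r(b-)>0$, then $N_n/n\to\alpha_1$.*

*(b) If there is a positive function $\beta$ such that, for every real $x$,*

$$\frac{1-F(u+x\beta(u))}{1-F(u)}\to e^{-x}\quad\text{as } u\uparrow b, \tag{17}$$

*then $N_n/n\to\alpha_2$.*

*(c) If $b=\infty$ and $(1-F(2u))/(1-F(u))\to1$ as $u\to\infty$, then $N_n/n\to\alpha_3$.*

Case (a) says that the density has a positive limit at the largest possible bid. It includes uniform bids and, after a change of sign, minimizing problems with uniform or exponential costs. Condition (17) describes the Gumbel domain of attraction [11], and case (b) includes normal and exponential bids. An example of (c) is $F(u)=1-1/\ln u$ for $u\ge e$, which has a decreasing density. So none of the constants in Theorem 3 can be improved.

*Proof.* By Theorem 2 and Lemma 3 it is enough to show that $k\sigma\approx\Gamma_i(t)$ for the appropriate $i$. The error terms below are uniform in $k$, $v$, $x$ and $y$.

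(a) We have $r(u+x)\ge r(b-)$ for $u<b-x$, and $r(u+x)=0$ for $u\ge b-x$. Hence

$$0\le W(\min(y,b-x))-w((-\infty,y],x)\le\int_{u<b}\Big(1-\frac{r(b-)}{r(u)}\Big)r(u)F(u)^m\,du .$$

The measure $m\,rF^m\,du$ is the law of the largest of $m$ bids, which concentrates at $b$. So the right side is $o(1/n)$.

Taking $y=\infty$ gives $w_j=W(b-v_j)+o(1/n)$. Since $W$ is nondecreasing, it follows that

$$w((-\infty,y],v_j)=\min(w_j,W(y))+o(1/n).$$

Thus for left half lines (12) is an equality up to $o(1)$. By (8), $kW(y)\approx-\ln(1-tG(y))$ uniformly in $y$. Integration as in Lemma 7 gives $k\sigma\approx\Gamma_1(t)$.

(b) By (17), the convex functions $x\mapsto\Lambda(u+x\beta(u))/\Lambda(u)$ tend to $e^{-x}$ as $u\uparrow b$. Their right derivatives therefore tend to $-e^{-x}$. Dividing the derivative at $x$ by that at $0$ gives

$$r(u+x\beta(u))/r(u)\to e^{-x}.$$

Both ratios are nonnegative and nonincreasing in $x$, so both limits are uniform for $x\ge0$. Hence $\sup_{x\ge0}|\Delta(u,x)|\to0$ as $u\uparrow b$.

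The measure $m^2\Lambda rF^m\,du$ is a probability measure which concentrates at $b$. So (16) and (9) give $w_0-\sigma=o(n/m^2)$. By (7), $k\sigma\approx\Gamma_2(t)$.

(c) Put $\overline W(y)=w((y,\infty),0)$. We claim that, for $-\infty\le y<\infty$ and $x\ge0$,

$$w((y,\infty),x)=\overline W(\max(y,x))+o(1/n). \tag{18}$$

Fix $\eta\in(0,1)$ and define $y_0$ by $F(y_0)^m=\eta$. Then $y_0\to\infty$. Replacing $y$ by $\max(y,y_0)$ changes each of the two main terms in (18) by at most $\int_{u\le y_0}rF^m\,du=\eta/m$. As $\eta$ is arbitrary, it is enough to prove (18) for $y\ge y_0>0$.

The hypothesis gives $\Lambda(2u)/\Lambda(u)\to1$, and $\Lambda(y_0)=m^{-1}\ln(1/\eta)$. Therefore

$$\gamma=\sup_{u\ge y_0}\,[\Lambda(u)-\Lambda(2u)]=o(1/n).$$

Let $a=\max(y,x)$, so that $a\le y+x\le2a$. Then

$$w((y,\infty),x)=\int_{y+x}^\infty r(z)\,G(z-x)\,dz\le\overline W(a).$$

For $z\ge2a$ we have $G(z-x)\ge G(z/2)$. Since $\Lambda$ is convex,

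$$\ln G(z)-\ln G(z/2)\le n[\Lambda(z/2)-\Lambda(z)]\le n\gamma .$$

Also $\int_a^{2a}rG\,du\le\gamma$. Hence

$$w((y,\infty),x)\ge e^{-n\gamma}\big(\overline W(a)-\gamma\big).$$

Since $\overline W\le w_0\le1/m$, this proves (18).

Taking $y=-\infty$ in (18) gives $w_j=\overline W(v_j)+o(1/n)$. Since $\overline W$ is nonincreasing,

$$w((y,\infty),v_j)=\min(w_j,\overline W(y))+o(1/n).$$

Thus for right half lines (12) is an equality up to $o(1)$. By (7) and (8), $kW(y)\approx\ln(1+tG(y)/(1-t))$ uniformly in $y$. Integration as in Lemma 7 gives $k\sigma\approx\Gamma_3(t)$. ∎

## 8. Comparison with Computational Experience

Thompson's test problems were sparse. Moderate sparsity does not change the answer.

**Corollary 2.** *Let each arc be present independently with probability $d/n$, where $d/\ln n\to\infty$. Let the bids on the arcs present be independent and uniform on $(0,1)$. Then $N_n/n\to\alpha_1$ in probability, however steps with an infeasible subproblem are counted.*

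*Proof.* Generate the problem from a dense one with bids uniform on $(1-n/d,1)$, by deleting the negative bids. The dense problem is an increasing affine image of one with bids uniform on $(0,1)$, so Theorem 4(a) applies to it.

Let $1\le k\le(1-\varepsilon)n+1$. In the dense problem $P_k$, the price $u_k$ is at least $c_{kj}$ for every free buyer $j$. These are all but one of the $m+1$ free buyers of $P_{k-1}$, who are determined independently of row $k$. Hence

$$\Pr(u_k\le0)\le n(1-d/n)^m\le ne^{1-\varepsilon d}.$$

By symmetry the same bound holds for every price in $P_k$.

So, except with probability at most $n^3e^{1-\varepsilon d}=o(1)$, all prices in all these subproblems are positive. Then every basis cell has a positive bid, and the dense and sparse problems have the same bases and the same easy steps up to this point. Let $\varepsilon\to0$. ∎

Table 1 lists the results reported in [12] for the widest cost range and for the two largest problem sizes. These experiments used integer data, which our theorems do not cover. Each entry is an average of only five problems, so sampling errors of a point or two are to be expected.

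| $n$ | Maximum cost | Percentage of easy backshifts |
|---|---|---|
| 100 | 1000 | 42.6 |
| 200 | 1000 | 42.5 |
| 300 | 1000 | 43.0 |
| 900 | 100 | 42.33 |
| 1000 | 100 | 42.82 |
| Limit in Corollary 2 | continuous | 42.6 |

Table 1. Observed percentages, from Tables 1 and 2 of [12], and the limiting value.

Thompson also noticed that easy backshifts come mostly early in a run. The proof of Theorem 4 shows that when $k/n\to t\in(0,1)$, the probability that step $k+1$ is easy tends to $\varphi(t)e^{-\Gamma_i(t)}$ in the three respective cases. Some values are given in Table 2. For uniform bids about 79 percent of the easy backshifts fall in the first half of the run.

| $t$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | Whole run |
|---|---|---|---|---|---|---|
| Direct, any density | .948 | .832 | .693 | .516 | .256 | .645 |
| Easy, Theorem 4(a) | .856 | .601 | .387 | .212 | .070 | .426 |
| Easy, Theorem 4(b) | .853 | .583 | .347 | .155 | .026 | .395 |
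| Easy, Theorem 4(c) | .851 | .564 | .305 | .103 | .005 | .368 |

Table 2. Limiting probabilities after a fraction $t$ of the sellers has arrived.

## 9. Conclusions

For independent uniform bids, the limiting fraction of easy backshifts is $1-\int_0^1e^{-\mathrm{Li}_2(t)}dt$, in agreement with the level at which Thompson's percentages settle. Among bid densities with a log-concave distribution function, his uniform data were the most favorable case. The least favorable case is lower by fewer than six percentage points.

Two questions are left open. We have not determined the range of the fraction without (LC), which is used both in Lemma 5 and in (12). Nor have we treated bids with many ties, where the fraction is much higher in the experiments and depends on how the ties are broken.

## Bibliography

[1] Aldous, D. J., "The ζ(2) Limit in the Random Assignment Problem," *Random Structures and Algorithms*, 18 (2001), 381-418.

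[2] Bagnoli, M. and T. Bergstrom, "Log-Concave Probability and Its Applications," *Economic Theory*, 26 (2005), 445-469.

[3] Caracciolo, S., G. Sicuro, and A. Sportiello, "Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures," arXiv:2608.22308, 2026.

[4] D'Ambrosio, I., "Exact Asymmetric TSP in Polynomial Expected Time," arXiv:2612.33861, 2026.

[5] Dempster, A. P., "A Class of Random Convex Polytopes," *Annals of Mathematical Statistics*, 43 (1972), 260-272.

[6] Loho, G. and B. Smith, "Matching Fields and Lattice Points of Simplices," *Advances in Mathematics*, 370 (2020), 107232.

[7] Mordant, G., "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123, 2026.

[8] Nair, C., B. Prabhakar, and M. Sharma, "Proofs of the Parisi and Coppersmith-Sorkin Random Assignment Conjectures," *Random Structures and Algorithms*, 27 (2005), 413-444.

[9] Ortega, J., G. Ziegler, R. P. Arribillaga, and G. Zhao, "The Distribution of Envy in Matching Markets," arXiv:2603.23385, 2026.

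[10] Postnikov, A., "Permutohedra, Associahedra, and Beyond," *International Mathematics Research Notices*, (2009), 1026-1106.

[11] Resnick, S. I., *Extreme Values, Regular Variation, and Point Processes*, Springer, New York, 1987.

[12] Thompson, G. L., "A Recursive Method for Solving Assignment Problems," Management Sciences Research Report No. 448, Carnegie-Mellon University, 1979.

[13] Wästlund, J., "Replica Symmetry of the Minimum Matching," *Annals of Mathematics*, 175 (2012), 1061-1091.

[14] Xu, Y., "Random Matching Between Distinct Distributions in Two Dimensions," arXiv:2610.40509, 2026.
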